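# The price of reporting few shapes in the stochastic shape model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic shape model of Verdeyme and Olhede is a block model whose edge probabilities take only $s$ distinct values. It is estimated by merging blocks into a few shapes. We ask how accurate any such summary can be. We consider $n$ nodes in $k$ blocks of equal size, and estimators that report at most $r$ distinct probabilities, with $r\ge s\ge2$ fixed. We find the minimax mean squared error, with its exact constant, in two regimes. When $k\to\infty$ and $k^2=o(n\log n)$, reporting the true number of shapes doubles the asymptotic risk, from $(\log k)/n$ to $2(\log k)/n$, and no finite $r$ removes the loss. When $n\log n\ll k^2\ll n^2$ and $s$ is large, every estimator with $s$ shapes has asymptotic worst-case risk at least 25% above that of the unsmoothed least squares network histogram. The number of shapes needed to match that histogram is asymptotic to $\frac{\pi}{4}s^2/\log s$ as $s\to\infty$.

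## 1 Introduction

This paper gives lower bounds, with matching upper bounds, for network estimators that report a small number of distinct edge probabilities. Such estimators were proposed by Verdeyme and Olhede (2024) and are implemented by Song and Olhede (2026). They start from the network histogram of Olhede and Wolfe (2014) and merge tiles of similar density into *shapes*. The aim is a simpler summary with less variance and no loss of accuracy. We show that some accuracy is lost in the worst case, even when the model is correct and the number of shapes is known.

Existing theory cannot detect this loss. Gao et al. (2015) obtained the minimax rate $k^2/n^2+(\log k)/n$ for block models, and Klopp et al. (2017) extended it to sparse networks. Verdeyme and Olhede (2024) give the rate $s/n^2+\log\max(k,s)/n$ for $s$ shapes when $n>k^2-s$, attained by least squares. These results leave the constants unspecified, so they cannot rank two rate-optimal estimators.

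We compute the constants for the whole class of estimators with at most $r$ values. The class includes every way of choosing the blocks, the merging and the fitted heights. Our results therefore show how far any refinement of the method with a fixed number of shapes can go.

Related constraints have been studied elsewhere. Zhu and Lafferty (2014) find exact minimax risks over Euclidean balls under a budget of bits, and Lee et al. (2015) study quantized Bayes estimation for a given prior. In aggregation, estimators confined to a misspecified model are known to be suboptimal (Juditsky et al., 2008). It is also well known that a posterior draw has twice the risk of the posterior mean (see Blau and Michaeli, 2018). We show that this factor is unavoidable in the minimax sense for a correctly specified shape model. Finally, Barletta and Dytso (2026) prove that a mixture of $s$ unit-variance Gaussians has Fisher information at least $(\log s)/(\pi^2s^2)$. That quantity is the gain from knowing that a signal has $s$ values. Our threshold $\frac\pi4s^2/\log s$ comes from a sharp comparison between this gain and the cost of quantization.

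Section 2 states the model and the main results. Section 3 explains the method, and Section 4 draws consequences for smoothing procedures. The proofs are in the appendices.

## 2 Modelling assumptions and main results

### 2.1 The stochastic shape model

Let $\mathcal E$ be the set of unordered pairs of distinct nodes in $[n]$. We observe independent variables $A_e\sim\operatorname{Bernoulli}(\theta_e)$, $e\in\mathcal E$. As in Verdeyme and Olhede (2024, Section 3.1), we take $n=hk$. A *labelling* is a map $z:[n]\to[k]$ whose classes all have size $h$. A *tile* is the set of node pairs with a given unordered pair of labels.

**Definition 2.1.** The class $\Theta(n,k,s)$ consists of the arrays $\theta_{ij}=B_{z(i)z(j)}$, where $z$ is a labelling and $B\in[0,1]^{k\times k}$ is symmetric with at most $s$ distinct entries.

**Definition 2.2.** An *$r$-shape estimator* is a possibly randomized estimator $(\hat\theta_e)_{e\in\mathcal E}$ whose entries take at most $r$ distinct values. The values and their level sets may depend on the data in any way. The case $r=\infty$ means no restriction.

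Write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^{\mathcal E}$. The usual loss $n^{-2}\sum_{i\ne j}(\hat\theta_{ij}-\theta_{ij})^2$ gives the minimax risk
$$
R_r(n,k,s)=\inf_{\hat\theta\ r\text{-shape}}\ \sup_{\theta\in\Theta(n,k,s)}\frac2{n^2}\,\mathbb E\|\hat\theta-\theta\|^2 .
$$

### 2.2 Estimation with few shapes

For a real random variable $U$, define the quantization error
$$
Q_r(U)=\inf_{V\subset\mathbb R,\ |V|\le r}\mathbb E\operatorname{dist}(U,V)^2,\qquad Q_\infty(U)=0 .
$$
Our first constant is
$$
\gamma_{s,r}=1+\sup\frac{Q_r(U)}{\mathbb E(X-U)^2}.
$$
The supremum is over pairs $(X,U)$ such that $X$ takes at most $s$ values, $\mathbb E[X\mid U]=U$, and the denominator is positive.

**Theorem 2.1.** *Fix an integer $s\ge2$ and $s\le r\le\infty$. If $k\to\infty$ and $k^2=o(n\log n)$, then*
$$
R_r(n,k,s)=(\gamma_{s,r}+o(1))\,\frac{\log k}{n}.
$$
*Moreover $\gamma_{s,s}=2$ and $\gamma_{s,\infty}=1$. For finite $r$, with $\nu=\lfloor (r-1)/(s-1)\rfloor$,*
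$$
\frac{(s-1)^2}{2r^2}\le\gamma_{s,r}-1\le\sin^2\frac{\pi}{2\nu}.
$$

For fixed $s$ and growing $k$, this covers the range $n>k^2-s$ of Verdeyme and Olhede (2024). In this range the error comes from the unknown labels.

At finer resolution the error comes from noise in the tile averages. Let $Z\sim N(0,1)$ be independent of $X$, and set
$$
m_{s,r}=\sup_X\ \inf_q\ \mathbb E\big(q(X+Z)-X\big)^2,
$$
where $X$ takes at most $s$ values and the function $q$ takes at most $r$ values.

Our benchmark here is the *least squares histogram* $P_{\hat z}A$. The operator $P_z$ averages over the tiles of $z$, and $\hat z$ minimizes $\|A-P_zA\|$ over labellings.

**Theorem 2.2.** *Fix an integer $s\ge2$ and $s\le r\le\infty$. If $k^2/(n\log n)\to\infty$ and $k/n\to0$, then*
$$
R_r(n,k,s)=(m_{s,r}+o(1))\,\frac{k^2}{4n^2}.
$$
*In the same regime, the worst-case risk of the least squares histogram over $\Theta(n,k,s)$ is $(1+o(1))\,k^2/(4n^2)$.*

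An $r$-shape estimator can thus match the histogram exactly when $m_{s,r}\le1$. Let $r^*(s)$ be the least such $r\ge s$.

**Theorem 2.3.** *As $s\to\infty$,*
$$
\liminf m_{s,s}>\frac54\qquad\text{and}\qquad r^*(s)=\Big(\frac\pi4+o(1)\Big)\frac{s^2}{\log s}.
$$

## 3 Estimation and performance

### 3.1 Methodology

The lower bounds use the decomposition of Wolf and Ziv (1970). Put a prior on $\theta$ and let $\mu=\mathbb E[\theta\mid A]$. For $F\subset\mathcal E$, let $Q_r(\mu_F)$ be the quantization error of the empirical distribution of $(\mu_e)_{e\in F}$. By orthogonality, every $r$-shape estimator satisfies
$$
\mathbb E\|\hat\theta-\theta\|^2\ \ge\ \mathbb E\sum_{e\in F}(\theta_e-\mu_e)^2+|F|\,\mathbb E\,Q_r(\mu_F). \tag{1}
$$

The upper bounds face an obstacle. Sharp constants are usually obtained by averaging estimators, but an average of $r$-shape estimators has too many values. We use instead an oracle inequality that preserves both the number of values and the leading constant.

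Let $A^t$ be obtained by revealing each entry of $A$ independently with probability $t$. Let $A^t_{-e}$ be $A^t$ with entry $e$ hidden.

**Proposition 3.1.** *Let $\theta$ have any prior on a finite set $\Theta'\subset[0,1]^{\mathcal E}$.*

*(a) For $0<t\le1$, we have $\sum_e\mathbb E\operatorname{Var}(\theta_e\mid A^t_{-e})\le(\log|\Theta'|)/(2t)$.*

*(b) Let $W$ be a function of $\theta$ with at most $M$ values, and let $0<\delta<1$. There is $t\in[1-\delta,1]$ with the following property. For any sets $V_w\subset[0,1]$ with $|V_w|\le r$ and any functions $\psi_e(w,A^t_{-e})\in V_w$, some $r$-shape estimator satisfies*
$$
\big(\mathbb E\|\hat\theta-\theta\|^2\big)^{1/2}\le\Big(\sum_e\mathbb E\big(\psi_e(W,A^t_{-e})-\theta_e\big)^2\Big)^{1/2}+2\sqrt{\frac{\log M}{\delta}} .
$$

Part (a) is a form of the entropy bound of Yang and Barron (1999). Both parts use the area identity for erasure channels (Ashikhmin et al., 2004).

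### 3.2 Rates of convergence

*Coarse resolution.* As in Gao et al. (2015), we fix the labels of some nodes and encode the other labels in the edges to them. We set the signal just below the level at which labels can be guessed. The posterior mean then learns almost nothing, as in the all-or-nothing phenomenon (Niles-Weed and Zadik, 2020). For $r=s$, most entries are known exactly, which forces the estimator to spend all its values on them. The remaining entries have posterior mean halfway between two of those values, and rounding doubles their error.

*Fine resolution.* The labels now carry negligible entropy, and each tile behaves like one Gaussian observation. The hardest signals near the threshold have their $s$ values spread over about $L=\pi s\sqrt{2/\log s}$ noise standard deviations. Their discreteness is then almost invisible, and denoising gains only order $L^{-2}$. Rounding to $r$ values costs order $L^2/r^2$. The two balance when $r\asymp L^2$, and a sharp Sobolev inequality gives the constant $\pi/4$.

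## 4 Consequences for smoothing procedures

The least squares estimator of Verdeyme and Olhede (2024) is an $s$-shape estimator. So is their two-step procedure when the tile averages are merged into $s$ clusters. In the regime of Theorem 2.1, both have asymptotic worst-case risk at least twice the optimum. In the regime of Theorem 2.2, for large $s$, both are worse than the least squares histogram. Better clustering cannot change either conclusion.

The lower bounds also apply to estimators that use at most $r$ values with probability tending to one, uniformly over the model. This is because, in both constructions below, the rescaled $Q_r(\mu_F)$ converges in probability to a constant. A selection rule that reliably avoids overestimating $s$ therefore pays the same price.

The remedy is to report more shapes than the network has. At coarse resolution the relative excess risk is of order $(s/r)^2$, so a moderate multiple of $s$ removes most of it. At fine resolution, matching the histogram takes nearly quadratically many shapes.

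## 5 Conclusion

For equal blocks and fixed $r\ge s$, we have found the exact asymptotic risk of reporting $r$ shapes on both sides of $k^2\asymp n\log n$. We have not treated that boundary, bounded $k$, or bounded block size. The upper bounds are existence results and make no claim about computation. In applying Theorem 2.3 to networks, $n$ tends to infinity before $s$ does.

## Appendix A. Auxiliary results and oracle inequalities

### A.1 Auxiliary results

Write $\|\cdot\|_2$ for the $L^2$ norm. The infimum defining $Q_r(U)$ is attained when $U$ is bounded. Under any coupling,
$$
\big|Q_r(U)^{1/2}-Q_r(U')^{1/2}\big|\le\|U-U'\|_2. \tag{2}
$$
If $U$ has density at most $M$, then $\mathbb P(\operatorname{dist}(U,V)\le u)\le2rMu$. Integrating gives
$$
Q_r(U)\ge\frac1{12r^2M^2}. \tag{3}
$$
We also use Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2). For integrable $f\ge0$ with compact support,
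$$
\lim_{r\to\infty}r^2\inf_{|V|\le r}\int\operatorname{dist}(y,V)^2f(y)\,dy=\frac1{12}\Big(\int f^{1/3}\Big)^3. \tag{4}
$$

Let $X$ take at most $s$ values, and let $Y=X+Z$ have density $p$. Write $\varphi$ for the standard normal density, and put
$$
\rho=p'/p,\qquad J=\mathbb E\rho(Y)^2,\qquad \eta(y)=\mathbb E[X\mid Y=y].
$$
The standard identities (Brown, 1971) are $\eta(y)=y+\rho(y)$, $\rho(Y)=-\mathbb E[Z\mid Y]$ and $\mathbb E(X-\eta(Y))^2=1-J$. Also $\eta'(y)=\operatorname{Var}(X\mid Y=y)\ge0$. By orthogonality,
$$
m_{s,r}=\sup_X\big\{1-J+Q_r(\eta(Y))\big\}. \tag{5}
$$
For $r\ge s$, taking $V=\operatorname{supp}X$ shows that $Q_r(\eta(Y))\le1$. Since some atom has mass at least $1/s$,
$$
J\ge\Big(\int|p'|\Big)^2\ge4\sup p^2\ge\frac2{\pi s^2}. \tag{6}
$$

The first lemma is a case of an inequality of Schmidt (1940).

**Lemma A.1.** *If $u\in H^1(\mathbb R)$ is nonnegative and $\{u>0\}$ has measure at most $L$, then*
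$$
\Big(\int u^{2/3}\Big)^3\le\frac{3L^4}{4\pi^2}\int u'^2 .
$$
*Equality holds for a nonzero function supported on $[0,L]$.*

*Proof.* First suppose that $u$ is supported on an interval of length $L$, and rescale it to $[0,3\pi/2]$. Define $u_0(y)=\sin^3\vartheta$, where $y=3\int_0^\vartheta\sin^2$ and $0\le\vartheta\le\pi$. Then
$$
u_0'=\cos\vartheta,\qquad u_0''=-\tfrac13u_0^{-1/3},\qquad \int u_0^{2/3}=\frac{9\pi}8,\qquad \int u_0'^2=\frac{3\pi}8 .
$$
Hölder's inequality, integration by parts and Cauchy–Schwarz give
$$
\Big(\int u^{2/3}\Big)^3\le\Big(\int uu_0^{-1/3}\Big)^2\int u_0^{2/3}=\frac{81\pi}8\Big(\int u'u_0'\Big)^2\le\frac{243\pi^2}{64}\int u'^2 .
$$
This is the claim, with equality at $u_0$. In general, let the components of $\{u>0\}$ have lengths $L_i$ and energies $E_i=\int u'^2$. The result follows from $\sum_i(L_i^4E_i)^{1/3}\le(\sum_iL_i^2)^{2/3}(\sum_iE_i)^{1/3}$. ∎

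The next lemma transfers a rule from Gaussian to nearly Gaussian noise.

**Lemma A.2.** *Fix $\varepsilon>0$ and $r\ge s$. To each $X$ with at most $s$ values one can attach a set $V$ with $|V|\le r$ and a map $q:\mathbb R\to V$ such that:*

*(i) $\mathbb E(q(X+Z)-X)^2\le m_{s,r}+\varepsilon$;*

*(ii) if $\zeta_N$ converges in law to $Z$ with bounded fourth moments, then, uniformly in $X$ and $x\in\mathbb R$,*
$$
\mathbb E(q(x+\zeta_N)-x)^2=\mathbb E(q(x+Z)-x)^2+o(1)\big(1+\operatorname{dist}(x,V)\big).
$$

*Proof.* Let $V$ be optimal for $\eta(Y)$, with $V=\mathbb R$ if $r=\infty$. Let $\eta_a(y)$ be the median of $y-a$, $\eta(y)$ and $y+a$. Let $q(y)$ be the smallest point of $V$ nearest to $\eta_a(y)$. Both maps are nondecreasing. Jensen's inequality gives $\|\eta(Y)-\eta_a(Y)\|_2^2\le\mathbb E(|Z|-a)_+^2$. Moreover,
$$
\|q(Y)-\eta(Y)\|_2\le Q_r(\eta(Y))^{1/2}+2\|\eta(Y)-\eta_a(Y)\|_2 .
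$$
Thus (i) holds for some $a$ depending only on $\varepsilon$.

Put $d=\operatorname{dist}(x,V)$. Then $d\le|q(x+u)-x|\le d+2(a+|u|)$. The function $f(u)=(q(x+u)-x)^2-d^2$ therefore lies between $0$ and $C_a(1+d)(1+u^2)$. It has at most two monotone pieces, so its variation on $[-D,D]$ is at most $2C_a(1+d)(1+D^2)$.

The distribution functions of $\zeta_N$ converge uniformly. Integration by parts shows that the contributions of $[-D,D]$ to $\mathbb Ef(\zeta_N)$ and $\mathbb Ef(Z)$ differ by $o(1)(1+d)$. The tails contribute $O((1+d)/D^2)$. Letting $D\to\infty$ proves (ii). ∎

The last lemma shows that small Fisher information forces $Y$ to lie very near an atom. It uses a band-limited test function of the kind familiar from sphere packing (Cohn and Elkies, 2003). Barletta and Dytso (2026) also use a frequency cutoff, to bound $J$ itself.

**Lemma A.3.** *For $\varepsilon>0$ and $T\ge1$,*
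$$
\mathbb P\big(\operatorname{dist}(Y,\operatorname{supp}X)\ge(1+\varepsilon)\pi/T\big)\le C_\varepsilon T^3e^{T^2/2}\sqrt J .
$$

*Proof.* Put $a=(1+\varepsilon)\pi$. By approximating $\cos(\pi\omega)$, choose a real even $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\int\chi'^2<a^2\int\chi^2$. Let $F_1(y)=(a^2-y^2)\hat\chi(y)^2$. This function is nonpositive for $|y|\ge a$ and has positive integral by Plancherel's identity. Its Fourier transform is smooth and supported in $[-1,1]$.

Set $F(y)=TF_1(Ty)/\int F_1$, and define $H$ by $\hat H(\omega)=\hat F(\omega)e^{\omega^2/2}$. Then $H*\varphi=F$, $\int H=1$, and
$$
\int|yH(y)|\,dy\le C\big(\|\hat H'\|_2+\|\hat H''\|_2\big)\le C_\varepsilon T^3e^{T^2/2}.
$$
When $\operatorname{dist}(y,\operatorname{supp}X)\ge a/T$, we have $(H*p)(y)=\mathbb EF(y-X)\le0$. The probability in question is therefore at most
$$
\int|p-H*p|\le\int|p'|\cdot\int|yH(y)|\,dy .
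$$
Finally, $\int|p'|\le\sqrt J$. ∎

### A.2 Oracle inequalities

*Proof of Proposition 3.1.* Write $I$ for mutual information, and put
$$
\iota_e(t)=I(W;A_e\mid A^t_{-e}),\qquad \mu_e=\mathbb E[\theta_e\mid A^t_{-e}],\qquad \mu_e^W=\mathbb E[\theta_e\mid W,A^t_{-e}].
$$
If each entry has its own revelation probability, $I(W;A^t)$ is multilinear in these probabilities. Differentiating gives $\frac d{dt}I(W;A^t)=\sum_e\iota_e(t)$. Together with Pinsker's inequality, this yields
$$
\int_0^1\sum_e\iota_e(t)\,dt\le\log M,\qquad 2\|\mu_e^W-\mu_e\|_2^2\le\iota_e(t). \tag{7}
$$
For (a), take $W=\theta$ and note that $\mathbb E\operatorname{Var}(\theta_e\mid A^t_{-e})$ is nonincreasing in $t$.

For (b), choose $t\in[1-\delta,1]$ with $\sum_e\iota_e(t)\le(\log M)/\delta$. Draw one $W'$ from the posterior of $W$ given $A^t$, and set $\hat\theta_e=\psi_e(W',A^t_{-e})$. All entries lie in $V_{W'}$, so this is an $r$-shape estimator. We now suppress the second argument of $\psi_e$.

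Fix $e$, and draw $W''$ from the posterior given $A^t_{-e}$. The Kullback–Leibler divergence from the law of $(\theta,A^t,W')$ to that of $(\theta,A^t,W'')$ is $t\iota_e$. For any laws $P,P'$ and any $0\le f\le1$, the triangle inequality gives
$$
(\mathbb E_Pf)^{1/2}-(\mathbb E_{P'}f)^{1/2}\le\Big(\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\Big)^{1/2}\le\mathrm{KL}(P\|P')^{1/2}.
$$
Hence $\|\hat\theta_e-\theta_e\|_2\le\|\psi_e(W'')-\theta_e\|_2+\sqrt{\iota_e}$.

Given $A^t_{-e}$, the variable $W''$ is independent of $\theta$ and distributed as $W$. Thus
$$
\begin{aligned}
\|\psi_e(W'')-\theta_e\|_2^2&=\|\theta_e-\mu_e\|_2^2+\|\mu_e-\psi_e(W)\|_2^2,\\
\|\psi_e(W)-\theta_e\|_2^2&=\|\theta_e-\mu_e^W\|_2^2+\|\mu^W_e-\psi_e(W)\|_2^2 .
\end{aligned}
$$
The square roots of the right sides differ by at most $\sqrt2\|\mu_e-\mu_e^W\|_2$, which is at most $\sqrt{\iota_e}$ by (7). So $\|\hat\theta_e-\theta_e\|_2\le\|\psi_e(W)-\theta_e\|_2+2\sqrt{\iota_e}$. Minkowski's inequality over $e$ completes the proof. ∎

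*Reduction to a finite prior.* Let $\Theta'$ consist of the members of $\Theta(n,k,s)$ with values in $n^{-5}\mathbb Z$. Rounding $\theta$ into $\Theta'$ changes the law of $A$ by at most $n^{-3}$ in total variation. It thus changes the normalized risk of any $[0,1]$-valued estimator by $O(n^{-3})$, which is negligible.

Since randomization is allowed, the risk vectors of $r$-shape estimators on $\Theta'$ form a convex set. By the minimax theorem, it suffices to bound the Bayes risk uniformly over priors on $\Theta'$.

## Appendix B. Proof of Theorem 2.1

The assumptions imply $h\to\infty$ and $k^2=o(n\log k)$.

**Upper bound.** We have $|\Theta'|\le k^ns^{k^2}(n^5+1)^s$, so $\log|\Theta'|\le(1+o(1))n\log k$. Let $W$ be the set of values of $\theta$, for which $\log M=O(\log n)$. Take $t$ from Proposition 3.1(b).

Condition on $W=w$ and choose $e$ uniformly from $\mathcal E$. The pair $(X,U)=(\theta_e,\mu_e^W)$ satisfies $\mathbb E[X\mid U]=U$, and $X$ has at most $s$ values. There is therefore a set $V_w\subset[0,1]$ with $|V_w|\le r$ and
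$$
\mathbb E\operatorname{dist}(U,V_w)^2\le(\gamma_{s,r}-1)\,\mathbb E(X-U)^2 .
$$
This also holds if $X=U$, because $r\ge s$.

Let $\psi_e$ be a point of $V_W$ nearest to $\mu_e^W$. Orthogonality and Proposition 3.1(a) give
$$
\sum_e\mathbb E(\psi_e-\theta_e)^2\le\gamma_{s,r}\sum_e\mathbb E\operatorname{Var}(\theta_e\mid W,A^t_{-e})\le\frac{\gamma_{s,r}\log|\Theta'|}{2(1-\delta)} .
$$
Apply Proposition 3.1(b), multiply by $2/n^2$, and let $n\to\infty$ and then $\delta\to0$.

**Lower bound.** Fix an admissible pair $(X,U)$ and $0<\delta<1/4$. We may assume that $U$ has finitely many values. Indeed, we can replace it by its conditional mean on a fine partition of its range, which by (2) changes the ratio arbitrarily little. Put $\sigma^2=\mathbb E(X-U)^2$ and $k_0=\lfloor\delta k\rfloor$.

*Step 1: the prior.* Choose $u_1,\dots,u_{k_0}$ in the support of $U$, with empirical law converging to that of $U$. There are numbers $c_{lb}\in\operatorname{supp}X$, for $l,b\in[k_0]$, such that
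$$
\max_{l,l'}\Big|\frac1{k_0}\sum_b(c_{lb}-u_b)(c_{l'b}-u_b)-\sigma^2\mathbf 1\{l=l'\}\Big|\to0. \tag{8}
$$
To see this, draw them independently from the law of $X$ given $U=u_b$, and use Hoeffding's inequality and a union bound.

Split the nodes into $k_0$ fixed *anchor* blocks of size $h$, a set of $k_0h$ *padding* nodes, and $n-2k_0h$ *free* nodes. Give the free nodes independent uniform types $l_i\in[k_0]$.

Give types to the padding nodes so that each type occurs a multiple of $h$ times in total. This uses at most $k_0(h-1)$ padding nodes. The number left over is a multiple of $h$, and these receive type 1. The assignment depends only on the free type counts modulo $h$.

For a non-anchor $i$ and a node $j$ in anchor block $b$, set
$$
\theta_{ij}=\tfrac12+\alpha c_{l_ib},\qquad \alpha^2=\frac{(1-\delta)\log k_0}{2\sigma^2k_0h}.
$$
Set all other entries to $\frac12+\alpha x_1$, for a fixed $x_1\in\operatorname{supp}X$. Since $\alpha\to0$, we have $\theta\in\Theta(n,k,s)$ for large $n$.

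*Step 2: the types cannot be guessed.* Let $A_i$ be the row from a free node $i$ to the anchors, with law $P_l$ under type $l$. Let $P_0$ be the corresponding law with $u_b$ in place of $c_{lb}$.

By (8) and a Taylor expansion, $\Lambda_l=\log(dP_l/dP_0)$ has mean $(1-\delta+o(1))\log k_0$ and variance $O(\log k_0)$ under $P_l$, uniformly in $l$. Any guess $\hat l(A_i)$ therefore satisfies
$$
\mathbb P(\hat l=l_i)\le\max_lP_l\big(\Lambda_l>(1-\tfrac\delta2)\log k_0\big)+k_0^{-\delta/2}\sum_lP_0(\hat l=l)=o(1).
$$

Let $\mathcal D$ denote all the free rows. Given $\mathcal D$, the free types are independent, and the posterior of $l_i$ depends only on $A_i$. The rest of $A$ depends on the types only through the counts modulo $h$. Hence
$$
\sum_{i\text{ free}}I(l_i;A\mid\mathcal D)\le I\big((l_i)_{i\text{ free}};A\mid\mathcal D\big)\le k_0\log h=o(n).
$$
Write $w_{il}=\mathbb P(l_i=l\mid A)$. The last two displays and Pinsker's inequality show that $\mathbb E\max_lw_{il}$, averaged over free $i$, tends to zero.

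*Step 3: the risk.* By (8),
$$
\frac1{k_0}\sum_b\Big(\sum_lw_{il}c_{lb}-u_b\Big)^2\le\sigma^2\max_lw_{il}+o(1).
$$
Let $F$ be the set of free–anchor pairs. The posterior mean of $\theta_{ij}$ thus differs from $\frac12+\alpha u_b$ by $o(\alpha)$, in root mean square over $F$ and the data. By (1), (2) and (8),
$$
\mathbb E\|\hat\theta-\theta\|^2\ge|F|\,\alpha^2\big(\sigma^2+Q_r(U)-o(1)\big).
$$
Since $|F|\ge(1-2\delta)nk_0h$, we obtain
$$
R_r(n,k,s)\ge(1-2\delta)(1-\delta)\Big(1+\frac{Q_r(U)}{\sigma^2}-o(1)\Big)\frac{\log k}n .
$$
Let $\delta\to0$ and take the supremum over $(X,U)$.

**The constants.** Clearly $\gamma_{s,\infty}=1$. For the lower bound at finite $r$, take $U$ uniform on $[1,s]$ and let $X$ be its unbiased rounding to an adjacent integer. Then $\mathbb E(X-U)^2=1/6$, and (3) gives $Q_r(U)\ge(s-1)^2/(12r^2)$.

For the upper bound, consider a gap between consecutive values of $X$, rescaled to $[-1,1]$. Since $X^2\ge1$, we have $\operatorname{Var}(X\mid U=u)\ge1-u^2$ in the gap. Put the points $v_j=\cos(\pi j/\nu)$, $0\le j\le\nu$, into $V$. Over all gaps this uses at most $(s-1)\nu+1\le r$ points. With $\omega=\pi/(2\nu)$ and $u\in[v_{j+1},v_j]$,
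$$
\operatorname{dist}(u,V)^2\le(v_j-u)(u-v_{j+1})=(1-u^2)\sin^2\omega-\big(u\cos\omega-\cos((2j+1)\omega)\big)^2 .
$$
Thus $\gamma_{s,r}\le1+\sin^2\omega$, and in particular $\gamma_{s,s}\le2$.

Finally, with probability $1-w$, let $X=U$ be uniform on $[s]$. With probability $w$, let $U=3/2$ and let $X$ be uniform on $\{1,2\}$. Then $\mathbb E(X-U)^2=w/4$.

Take $w$ small and $|V|\le s$. If some integer in $[s]$ is farther than $w^{1/3}$ from $V$, the quantization error is at least $(1-w)w^{2/3}/s$. Otherwise every point of $V$ is within $w^{1/3}$ of an integer, and the error is at least $w(\frac12-w^{1/3})^2$. Letting $w\to0$ gives $\gamma_{s,s}\ge2$. ∎

## Appendix C. Proof of Theorem 2.2

**Lower bound.** Fix $X$ and a labelling. For $a<b$, let $B_{ab}=\frac12+X_{ab}/(2h)$, with independent copies $X_{ab}$ of $X$. Give the diagonal of $B$ a fixed one of these values.

If a tile has $S$ edges, put $Y_h=(2S-h^2)/h$. Then $(X_{ab},Y_h)$ converges in law to $(X,X+Z)$. The log-likelihood ratio of $x$ against $0$ is $xY_h-x^2/2+o(1)$, uniformly for bounded $Y_h$. So $X_{ab}$ and its posterior mean converge jointly in law to $(X,\eta(Y))$.

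These pairs are bounded and independent across tiles. The empirical law of the posterior means therefore converges in probability to the law of $\eta(Y)$, in quadratic Wasserstein distance. By (1) and (2),
$$
\mathbb E\|\hat\theta-\theta\|^2\ge\frac14\binom k2\big(1-J+Q_r(\eta(Y))-o(1)\big).
$$
Multiply by $2/n^2$ and use (5).

**Upper bound.** Fix a representation $(z,B)$ of each $\theta\in\Theta'$. Let $W$ record $z$, the values of $\theta$, their frequencies in $\mathcal E$, and the diagonal of $B$. Then
$$
\log M\le n\log k+O(k+\log n)=o(k^2).
$$
Take $t$ from Proposition 3.1(b) with $\delta<1/2$. Put $N=h^2-1$ and $x_e=\sqrt{tN}(2\theta_e-1)$. The law of $X=x_e$, for uniform $e$, is determined by $W$. Let $V$ and $q$ be given for it by Lemma A.2.

Suppose $e$ lies in an off-diagonal tile. For each of the $N$ other pairs $f$ in that tile, let $\xi_f=2A_f-1$ if $f$ is revealed, and $\xi_f=0$ otherwise. With an independent $G\sim N(0,1)$, define
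$$
Y_e^0=\frac1{\sqrt{tN}}\sum_f\xi_f,\qquad Y_e=Y_e^0\Big(1+\frac G{\sqrt N}\Big).
$$
Given $\theta$, the variable $Y_e^0$ has mean $x_e$ and variance $1-t(2\theta_e-1)^2$. Also
$$
Y_e-x_e=(Y_e^0-x_e)\Big(1+\frac G{\sqrt N}\Big)+\sqrt t\,(2\theta_e-1)\,G .
$$
By Lindeberg's theorem this converges in law to $N(0,1)$ along every sequence of values of $(t,\theta_e)$. Its fourth moments are bounded.

Estimate $x_e$ by $\hat x_e=q(Y_e)$ on off-diagonal tiles. On diagonal tiles $x_e$ is known from $W$, and we take $\hat x_e$ to be its nearest point in $V$. Note that $\operatorname{dist}(x,V)^2\le\mathbb E(q(x+Z)-x)^2$, so $\mathbb E\operatorname{dist}(X,V)^2\le2+\varepsilon$. Lemma A.2 now gives, uniformly in $\theta$,
$$
\sum_e\mathbb E(\hat x_e-x_e)^2\le|\mathcal E|\,(m_{s,r}+\varepsilon+o(1)).
$$
Let $\psi_e$ be $\frac12(1+\hat x_e/\sqrt{tN})$, clipped to $[0,1]$. Fix a value of $G$ at which its Bayes risk is no larger than the average. Proposition 3.1(b) gives
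$$
R_r(n,k,s)\le\frac{m_{s,r}+\varepsilon+o(1)}{4(1-\delta)h^2}.
$$
Let $\varepsilon,\delta\to0$.

**The histogram.** Put
$$
N_z=\|P_z(A-\theta)\|^2,\qquad b_z=\|\theta-P_z\theta\|,\qquad v=h^{-2}\sum_e\theta_e(1-\theta_e).
$$
All but $k$ tiles have size $h^2$, so $\mathbb EN_z=v+O(k)$ for every labelling $z$. Each $N_z$ is a sum of $\binom{k+1}2$ independent variables with bounded sub-exponential norms. Bernstein's inequality and a union bound show that $D=\max_z|N_z-v|$ satisfies
$$
\mathbb ED\le C\big(k\sqrt{n\log k}+n\log k\big)=o(k^2).
$$
Let $\Xi=\max_z|\langle\theta-P_z\theta,A-\theta\rangle|/b_z$, with $0/0=0$. Hoeffding's inequality gives $\mathbb E\,\Xi^2\le Cn\log k$.

Comparing $\hat z$ with the true labelling gives $b_{\hat z}^2\le2b_{\hat z}\Xi+2D$, so $b_{\hat z}^2\le4\Xi^2+4D$. Hence, uniformly in $\theta$,
$$
\mathbb E\|P_{\hat z}A-\theta\|^2=\mathbb E\big(b_{\hat z}^2+N_{\hat z}\big)=v+o(k^2).
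$$
The largest value of $v$ is $(1+o(1))k^2/8$, attained at $\theta\equiv\frac12$. ∎

## Appendix D. Proof of Theorem 2.3

Poisson summation gives
$$
\Gamma_\Delta(y):=\Delta\sum_{j\in\mathbb Z}\varphi(y-j\Delta)=1+2\sum_{j\ge1}e^{-2\pi^2j^2/\Delta^2}\cos\frac{2\pi jy}\Delta. \tag{9}
$$

### D.1 Reporting $s$ shapes

Let $X$ be uniform on $\{2,4,\dots,2s\}$. Since $e^{-\pi^2/2}<0.0072$, (9) gives $|\Gamma_2-1|<0.015$ and $|\Gamma_2'/\Gamma_2|<0.046$.

On $[\log s,\,2s-\log s]$ we have $\rho=\Gamma_2'/\Gamma_2+o(1)$ uniformly. The complement has probability $o(1)$, and $\mathbb E\rho(Y)^4\le3$. Thus $\limsup\sqrt J\le0.046$.

Also $p\le1.015/(2s)$, so (3) gives $Q_s(Y)^{1/2}\ge0.568$. Since $\|\eta(Y)-Y\|_2=\sqrt J$, (2) and (5) yield
$$
\liminf m_{s,s}\ge1-0.046^2+(0.568-0.046)^2>1.27 .
$$

For the rest of the proof, fix $x>0$ and put
$$
r=\Big\lfloor \frac{xs^2}{\log s}\Big\rfloor,\qquad L_s=\pi s\sqrt{\frac2{\log s}}.
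$$
Then
$$
\frac3{16\pi^2}\cdot\frac{L_s^4}{12r^2}\longrightarrow\Big(\frac\pi{4x}\Big)^2. \tag{10}
$$
Since $m_{s,r}$ is nonincreasing in $r$, it suffices to show, for large $s$, that $m_{s,r}>1$ if $x<\pi/4$ and $m_{s,r}<1$ if $x>\pi/4$.

### D.2 Too few shapes: $x<\pi/4$

Choose $g\in C^2[0,1]$, positive on $(0,1)$, with $g(0)=g(1)=0$, $g'(0)>0>g'(1)$ and $\int g^2=1$. Such functions approximate the normalized extremal of Lemma A.1 in $H^1$. We can therefore choose $g$ and $\varepsilon>0$ so that
$$
\Big(\int_\varepsilon^{1-\varepsilon}g^{2/3}\Big)^3>\Big(\frac{4x}\pi\Big)^2\frac3{4\pi^2}\int g'^2. \tag{11}
$$

Let $\Delta=2\pi/\sqrt{2\log(s\log s)}$ and $L=s\Delta\sim L_s$. Put $w(y)=g(y/L)^2$ on $[0,L]$ and $w=0$ elsewhere. Let $X$ take the value $j\Delta$ with probability proportional to $w(j\Delta)$. It has fewer than $s$ atoms, and $p=P/c$, where
$$
P(y)=\Delta\sum_jw(j\Delta)\varphi(y-j\Delta),\qquad c=\Delta\sum_jw(j\Delta)\sim L .
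$$

Write $\Gamma=\Gamma_\Delta$. By (9), the functions $\Gamma-1$, $\Gamma'$ and $\Gamma''$ are all $O(1/s)$. The derivative $w'$ is Lipschitz on $\mathbb R$ with constant $O(L^{-2})$. Expanding $w(j\Delta)$ about $y$ in each sum gives
$$
\begin{aligned}
P&=w\Gamma+w'\Gamma'+O(L^{-2}),\\
P'&=w\Gamma'+w'(\Gamma+\Gamma'')+O(L^{-2}),\\
P''&=w\Gamma''+O(|w'|+L^{-2}).
\end{aligned}
$$

Let $D=L^{1/4}$ and $K=[D,L-D]$. On $K$ we have $\sqrt w\asymp\min(y,L-y)/L$, so $|w'|=O(w/D)$ and $L^{-2}=O(w/D^2)$. Uniformly on $K$, therefore,
$$
P=(1+o(1))w,\qquad P'=(1+o(1))w'+O(w/s+L^{-2}),\qquad P''=o(w). \tag{12}
$$

We first bound $J$. The main term is $\int_0^Lw'^2/w=(4/L)\int g'^2$. The error terms $s^{-2}\int w$ and $L^{-4}\int_K1/w$ are both $o(1/L)$. Outside $K$, the bound $\rho(Y)^2\le\mathbb E[Z^2\mid Y]$ gives
$$
\mathbb E[\rho(Y)^2;Y\notin K]\le\mathbb P(X\notin[2D,L-2D])+\mathbb E[Z^2;|Z|>D]=O(D^3/L^3)=o(L^{-2}).
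$$
Hence $J\le(4\int g'^2+o(1))/L^2$.

Next, (12) shows that $\eta(y)=y+o(1)$ and $\eta'(y)=1+o(1)$ on $K$. The density of $\eta(Y)/L$ is therefore at least $(1-o(1))g^2$ on $[\varepsilon,1-\varepsilon]$. By (4),
$$
Q_r(\eta(Y))\ge(1-o(1))\frac{L^2}{12r^2}\Big(\int_\varepsilon^{1-\varepsilon}g^{2/3}\Big)^3 .
$$
Now (10) and (11) give $\liminf Q_r(\eta(Y))/J>1$. By (5), $m_{s,r}>1$ for large $s$.

### D.3 Enough shapes: $x>\pi/4$

We prove that, uniformly over $X$ with at most $s$ values,
$$
Q_r(\eta(Y))\le\Big(\big(\tfrac\pi{4x}\big)^2+o(1)\Big)J. \tag{13}
$$
By (5) and (6), this gives $m_{s,r}<1$ for large $s$. Fix a small $\varepsilon>0$ and write $L=L_s$.

*Step 1: a coarse grid.* Using at most $r/\log s$ points, form a set $V_0$ that contains the atoms and covers their $(\log s)$-neighbourhoods with mesh $O(s^{-1}\log^3s)$. The variable $\eta(Y)-X=Z-\mathbb E[Z\mid Y]$ is sub-Gaussian with an absolute constant. Hence, for every event $\Omega$,
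$$
\mathbb E[\operatorname{dist}(\eta(Y),V_0)^2;\Omega]\le C\,\mathbb P(\Omega)\,s^{-2}\log^6s+o(s^{-2}). \tag{14}
$$
This proves (13) when $J\ge s^{-2}\log^7s$. Assume from now on that $J<s^{-2}\log^7s$.

*Step 2: localization.* Put $T^2=2(1-\varepsilon)\log s$ and $\ell=2\pi(1+\varepsilon)/T$. Let $G$ be the open $(\ell/2)$-neighbourhood of the atoms. Then $|G|\le s\ell=(1+O(\varepsilon))L$. For large $s$, Lemma A.3 gives
$$
\mathbb P(Y\notin G)\le\beta:=s^{-\varepsilon/2}.
$$
Divide $\mathbb R$ into cells of length $\tau=\ell/\log s$, and let $\mathcal C$ be the cells meeting $G$. There are $O(s\log s)$ of them, with total length $O(L)$. Put
$$
p_c=\mathbb P(Y\in c),\qquad S=\sum_{c\in\mathcal C}(\tau^2p_c)^{1/3}.
$$

*Step 3: a bound on $S$.* Let $g=\sqrt p$, so that $\int g'^2=J/4$. Put $\lambda^2=\beta/(\varepsilon L)$ and $u=(g-\lambda)_+$. By Markov's inequality, $\{u>0\}$ has measure at most $|G|+\varepsilon L$.

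On each cell, $\sup_cg\le\inf_cu+\lambda+(\tau\int_cg'^2)^{1/2}$. Subadditivity of $y\mapsto y^{2/3}$ and Hölder's inequality give
$$
S\le\sum_{c\in\mathcal C}\tau\big(\sup_cg\big)^{2/3}\le\int u^{2/3}+O\big((\beta L^2/\varepsilon)^{1/3}\big)+O\big((\tau^2L^2J)^{1/3}\big).
$$
By (6), $L^2J\ge4\pi/\log s$, so both error terms are $o((L^4J)^{1/3})$. Lemma A.1 now yields
$$
S^3\le(1+O(\varepsilon))\,\frac3{16\pi^2}L^4J. \tag{15}
$$

*Step 4: a fine grid.* Let $n_c=\lceil(1-\varepsilon)r(\tau^2p_c)^{1/3}/S\rceil$. Extend each $c\in\mathcal C$ by $\varepsilon\tau$ at both ends. Take a uniformly shifted lattice of mesh $a_c=(1+2\varepsilon)\tau/n_c$, and keep its points within $a_c/2$ of the extended cell.

This keeps at most $n_c+2$ points. Each point of the extended cell has expected squared distance $a_c^2/12$ from them. Together with $V_0$, the number of points used is at most $(1-\varepsilon)r+3|\mathcal C|+r/\log s$, which is at most $r$ for large $s$.

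If $Y\in c\in\mathcal C$ and $|\rho(Y)|\le\varepsilon\tau$, then $\eta(Y)$ lies in the extended cell. Averaged over the shifts, these events contribute at most
$$
\sum_{c\in\mathcal C}\frac{p_ca_c^2}{12}\le(1+O(\varepsilon))\frac{S^3}{12r^2}\le(1+O(\varepsilon))\Big(\frac\pi{4x}\Big)^2J
$$
to the quantization error, by (15) and (10).

The remaining event has probability at most $\beta+J/(\varepsilon\tau)^2\le2\beta$. By (14) and (6), it contributes $o(J)$. Some choice of shifts does at least as well as the average. Letting $\varepsilon\to0$ proves (13). ∎
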